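# The optimal radius of quadratic convergence of the Levenberg–Marquardt method under an error bound condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a solvable system $F(x)=0$ in $n$ unknowns, with an $L$-Lipschitz Jacobian and an error bound with constant $c$. We prove that a Levenberg–Marquardt method with regularization proportional to the residual converges q-quadratically whenever the initial distance $d_0$ to the solution set is less than $2c/L$. The error bound is needed only within distance $Cd_0$ of the starting point, where $C$ depends only on the ratios of the algorithm's input parameters to $L$. The radius $2c/L$ is optimal in a strong sense. If $d_0$ may be as large as $2\rho c/L$, for a fixed $\rho>1$, every randomized method needs a number of evaluations exponential in $n$, even under a global error bound. Under such a bound, for a fixed number of equations and fixed $\rho>3$, the optimal cost of entering the region of convergence is $((1+\rho)/2)^{n/2}$ up to a factor polynomial in $n$. It is attained by randomly restarted Levenberg–Marquardt steps that use $L$, $c$ and $\rho$.

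**Keywords** Nonlinear least squares · Levenberg–Marquardt method · Error bound · Radius of convergence · Evaluation complexity

**Mathematics Subject Classification** 90C30 · 65K05 · 65H10 · 68Q25

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^m$, and consider the problem

$$\min_{x\in\mathbb R^n}\|F(x)\|^2$$

in the zero-residual case, where $X^*=F^{-1}(0)$ is nonempty. Norms are Euclidean, balls are closed, $\log$ is to base 2, and $d(x)=\operatorname{dist}(x,X^*)$. We assume throughout that, for some $L>0$,

$$\|JF(x)-JF(y)\|\le L\|x-y\|\qquad\forall x,y\in\mathbb R^n. \tag{1}$$

For a fixed $c>0$, the *error bound* holds at $x$ if

$$c\,d(x)\le\|F(x)\|. \tag{2}$$

Yamashita and Fukushima [18] showed that the Levenberg–Marquardt (LM) method [12,13] converges quadratically when (2) holds near a solution, which need not be isolated. Fan and Yuan [6] widened the range of admissible regularization parameters. Karas, Santos and Svaiter [9] gave algebraic rules that make the parameter proportional to $L\|F(x_k)\|$, and proved q-quadratic convergence of the resulting globalized algorithm [9, Theorem 5.6]. Later work covers constraints and inexact steps [14], Hölderian error bounds [1] and nonzero residuals [2].

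These results require a starting point sufficiently close to a solution. The radius supplied by the proof in [9] is at most $c^2/(LM)$, where $M$ bounds $\|JF\|$ near the solution, so it shrinks as the condition number $M/c$ grows. For the Gauss–Newton method, optimal radii are known when the Jacobian at the solution is injective [7].

Without injectivity, the closest results come from weakly convex optimization. Davis et al. [5] showed that (1) and (2) exclude stationary points with $0<d(x)<2c/L$, and proved linear convergence of subgradient methods for $d(x_0)<c/L$. Stochastic methods are analyzed on tubes of any radius below $2c/L$ in [4], with linear rates that depend on $M/c$. The prox-linear method, which here is the modified Gauss–Newton method of [16] and has a nonsmooth subproblem, converges quadratically within a constant fraction of $2c/L$ [3]. Yudin and Gasnikov [19] obtained matching upper and lower complexity bounds for solving $F(x)=0$. Their hypotheses, a Polyak–Łojasiewicz inequality or convex structure, rule out the spurious local minimizers that (2) allows.

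We replace the small neighborhood of [9, Theorem 5.6] by the optimal one, and we study what happens outside it. Suppose that $d(x_0)\le2\rho c/L$. Our main result, Theorem 5.2, gives q-quadratic convergence for every $\rho<1$, provided that (2) holds on $B(x_0,Cd(x_0))$ for a suitable constant $C$. It also gives an explicit iteration count. The algorithm needs neither $c$ nor $L$, and it includes the algorithm of [9] when the Lipschitz estimates are kept above $L$.

If (2) holds on $\mathbb R^n$, we also prove the following for methods that know $L$, $c$ and $\rho$.

- For $1/2\le\rho<1$, $n\ge\log\frac1{1-\rho}$ and $0<\varepsilon\le1/2$, the deterministic complexity of reaching the residual $\varepsilon c^2/L$ is $\Theta\big(\log\frac2{1-\rho}+\log\log\frac1\varepsilon\big)$. LM steps attain it.
- For each fixed $\rho>1$, every randomized method needs a number of evaluations exponential in $n$.
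- For $\rho\ge1$, restarted LM steps enter the region of convergence after $O(n^{3/2}\log(n+1)\,\Phi(\rho))$ evaluations in expectation, where

$$\Phi(\rho)=\rho^{q/2}\Big(\frac{1+\rho}2\Big)^{(n-q)/2},\qquad q=\max_{z\in X^*}\operatorname{rank}JF(z). \tag{3}$$

For fixed $m$ and fixed $\rho>3$, the last bound is optimal up to a factor polynomial in $n$.

Section 2 develops estimates for LM steps, and Sect. 3 states the algorithms. Distant starting points are treated in Sect. 4 and quadratic convergence in Sect. 5. Section 6 contains the lower bounds, and Sect. 7 lists what remains open.

## 2 Technical results

Replacing $F$ by $x\mapsto(L/c^2)F(cx/L)$ turns both $L$ and $c$ into 1 and maps LM steps to LM steps. Lengths are then measured in units of $c/L$, residuals in units of $c^2/L$, regularization parameters in units of $c^2$, and Lipschitz estimates in units of $L$. *Theorems and corollaries are stated in the original units. Lemmas, propositions, Algorithm 2 and all proofs use $L=c=1$.* In particular,

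$$\|F(y)-F(x)-JF(x)(y-x)\|\le\tfrac12\|y-x\|^2. \tag{4}$$

The error bound is not used in this section. Given $x$ with $F(x)\ne0$ and $\mu>0$, write $J=JF(x)$ and

$$s=-(J^TJ+\mu I)^{-1}J^TF(x),\quad x_+=x+s,\quad r=F(x)+Js,\quad a=\|r\|. \tag{5}$$

From $J^Tr=-\mu s$ and (4),

$$\|F(x)\|^2=a^2+2\mu\|s\|^2+\|Js\|^2,\qquad \|F(x_+)\|\le a+\tfrac12\|s\|^2, \tag{6}$$

and, for every $y\in\mathbb R^n$,

$$\mu\langle s,y-x_+\rangle=a^2-\langle r,F(x)+J(y-x)\rangle\ge a^2-a\big(\|F(y)\|+\tfrac12\|y-x\|^2\big). \tag{7}$$

We call the step *acceptable* if

$$\|F(x_+)\|^2\le\|F(x)\|^2+\langle F(x),Js\rangle. \tag{8}$$

The right-hand side equals $a^2+\mu\|s\|^2$. The next lemma is known [14, Lemma 1], and appears with a slightly larger threshold in [9, Theorem 2.5].

**Lemma 2.1** *If $\mu\ge\|F(x)\|$, the step is acceptable. Every acceptable step satisfies $\mu\|s\|^2\le\|F(x)\|^2-\|F(x_+)\|^2$.*

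*Proof* Let $f=\|F(x)\|\le\mu$. By (6), $a\le(f^2-2\mu\|s\|^2)^{1/2}\le f-\|s\|^2$. Hence

$$\|F(x_+)\|^2\le a^2+\|s\|^2\big(a+\tfrac14\|s\|^2\big)\le a^2+\mu\|s\|^2.$$

The second claim follows from (8) and the identity in (6). □

For $z\in X^*$ and a subspace $S\subseteq\ker JF(z)$, define

$$V(x)=\min_{y\in z+S}\big\{\tfrac12\|x-y\|^2+\tfrac12\|y-z\|^2\big\}=\tfrac12\|P_{S^\perp}(x-z)\|^2+\tfrac14\|P_S(x-z)\|^2, \tag{9}$$

where $P$ denotes orthogonal projection. For $S=\{0\}$, the following estimates are close to [9, Proposition 5.2] and to the error monotonicity argument of Hanke [8]. The weight $1/4$ along the kernel is what produces the base $(1+\rho)/2$ in (3).

**Lemma 2.2** *Every step (5) satisfies*

$$V(x_+)\le V(x)+\frac a\mu\big(V(x)-a\big)-\tfrac12\|s\|^2, \tag{10}$$

$$a^2+\mu\|s\|^2+2\mu V(x_+)\le V(x)^2+2\mu V(x). \tag{11}$$

*Proof* Let $y$ attain the minimum in (9) at $x$. Since $JF(z)(y-z)=0$, (4) gives $\|F(y)\|\le\frac12\|y-z\|^2$. Thus (7) yields $\mu\langle s,y-x_+\rangle\ge a^2-aV(x)$. Now

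$$V(x_+)\le\tfrac12\|x_+-y\|^2+\tfrac12\|y-z\|^2=V(x)-\tfrac12\|s\|^2-\langle s,y-x_+\rangle,$$

which proves (10). For (11), multiply (10) by $2\mu$ and use $2aV(x)-a^2\le V(x)^2$. □

It follows that a constant parameter drives the residual to a prescribed level at a speed independent of $\|JF\|$.

**Proposition 2.3** *Let $h>0$, $0<\vartheta<1$ and $V(y_0)\le(1-\vartheta)h$. As long as $\|F(y_i)\|>h$, obtain $y_{i+1}$ from $y_i$ by the step (5) with $\mu=h$. If $K$ is an integer with $(7/4)^K>1/\vartheta$, then $\|F(y_i)\|\le h$ for some $i\le K$.*

*Proof* Suppose not. Consider the step from $y_i$, where $i<K$ and $V(y_i)\le h$, and put $t=a/h$. By (6), $\frac12\|s\|^2\ge h-a$. So (10) gives

$$h-V(y_{i+1})\ge(1+t)\big(h-V(y_i)\big)+(1-t)^2h\ge\tfrac74\big(h-V(y_i)\big),$$

because $1+t+(1-t)^2\ge7/4$. By induction, $h-V(y_K)\ge(7/4)^K\vartheta h>h$. This contradicts $V\ge0$. □

## 3 The algorithms

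**Algorithm 1.** Input: $x_0\in\mathbb R^n$ and $L_0\ge\delta>0$. For $k=0,1,\dots$:

1. Stop if $JF(x_k)^TF(x_k)=0$.
2. Choose $\mu_k\in[L_k\|F(x_k)\|,\,2L_k\|F(x_k)\|]$ and compute the step $s_k$ at $x_k$ by (5).
3. If $s_k$ is not acceptable, double $L_k$ and return to Step 2.
4. Set $x_{k+1}=x_k+s_k$ and $L_{k+1}=\max\{L_k/2,\delta\}$.

This algorithm is not new. It is essentially the unconstrained, exact case of the method in [14], and also Nesterov's method of three squares with backtracking, as described in [19].

The algorithm of [9] has the same inputs $L_0$ and $\delta$, and chooses $\mu_k$ in a subinterval of ours. Whenever its step is acceptable, it performs Step 4. It is therefore an instance of Algorithm 1 for as long as its steps are acceptable. By Lemma 2.1, this is always so when $\delta\ge L$.

Fix any number

$$\Gamma\ge\max\{4,\ L/\delta,\ 2L_0/L\}. \tag{12}$$

From now on, $\mu_k$ and $s_k$ denote the accepted values.

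**Proposition 3.1** *Algorithm 1 is well defined, and its first $k$ iterations compute at most $2k+\log\Gamma$ trial steps. The residuals $\|F(x_k)\|$ are nonincreasing, and*

$$\Gamma^{-1}\|F(x_k)\|\le\mu_k\le\Gamma\|F(x_k)\|. \tag{13}$$

*Proof* By Lemma 2.1, the residual does not increase and $L_k$ is doubled only when $L_k<1$. Hence $\delta\le L_k\le\max\{L_0,2\}$, which gives (13). If the first $k$ iterations make $p$ doublings, then $2^{p-k+1}L_0\le\max\{L_0,2\}$. Thus $p\le k+\log\Gamma$. □

The second algorithm produces a starting point for the first. It perturbs the current point and runs a short local search, as in monotonic basin hopping [11].

**Algorithm 2.** Input: $x_0\in\mathbb R^n$ and $\rho\ge1$. Put $\lambda=1+1/n$ and $x=x_0$. Let $K$ and $j_0$ be the least integers with $(7/4)^K>n+1$ and $\lambda^{j_0}\ge\rho$. For $j=j_0,j_0-1,\dots,0$:

1. Set $R=2\lambda^j$ and $h=R/\lambda$.
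2. Draw $u$ uniformly from the unit sphere and, independently, $\tau$ uniformly from $[-3R,3R]$. Set $y=x+\tau u$.
3. Update $y$ by steps (5) with $\mu=h$, until $\|F(y)\|\le h$ or $K$ steps have been taken.
4. If $\|F(y)\|\le h$, set $x=y$. Otherwise return to Step 2.

The output is the final point $x$. We call one pass through Steps 2–3 a *trial*, and say that it *succeeds* if it ends with $\|F(y)\|\le h$.

## 4 Convergence analysis for distant starting points

An *evaluation* is the computation of $F$ and $JF$ at one point. We first bound the probability that a trial succeeds.

**Proposition 4.1** *If $d(x)\le R$ at stage $j$ of Algorithm 2, then each trial of that stage succeeds with probability at least $1/(1000\,n^{3/2}\Phi(\lambda^j))$.*

*Proof* Put $t=\lambda^j=R/2\ge1$. Let $z=x+d(x)e_1$ be a nearest solution, with $\|e_1\|=1$, and define $V$ using $S=\ker JF(z)\cap e_1^\perp$. In a suitable orthonormal basis starting with $e_1$,

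$$V(z+v)=\tfrac12\sum_i\alpha_iv_i^2,\qquad\alpha_1=1,\quad\alpha_i\in\{\tfrac12,1\},$$

and at least $n-1-q$ of the $\alpha_i$ equal $1/2$.

Set $h_1=R/\lambda^2$ and $h_2=R/\lambda^3$. By Proposition 2.3 with $\vartheta=1/(n+1)$, the trial succeeds if $V(x+\tau u)\le h_1$.

Write $u=\xi/\|\xi\|$ with $\xi$ standard Gaussian, and let $Q=\sum_{i\ge2}\alpha_i\xi_i^2$. The minimum of $V$ on the line $x+\mathbb Ru$ is

$$\frac{d(x)^2\,Q}{2(\xi_1^2+Q)}.$$

It is at most $h_2$ if $\xi_1^2\ge bQ$, where $b=\lambda^3t-1>0$.

For $w\ge0$, integrating the Gaussian density over $[w,w+(1+w^2)^{-1/2}]$ gives $\mathbb P(|\xi_1|\ge w)\ge e^{-w^2/2}/(6\sqrt{1+w^2})$. Therefore

$$\begin{aligned}\mathbb P(\xi_1^2\ge bQ)&\ge\frac16\,\mathbb E\,\frac{e^{-bQ/2}}{\sqrt{1+bQ}}
=\frac16\prod_{i\ge2}(1+b\alpha_i)^{-1/2}\ \mathbb E\Big[\Big(1+\sum_{i\ge2}\frac{b\alpha_i\xi_i^2}{1+b\alpha_i}\Big)^{-1/2}\Big]\\
&\ge\frac1{6\sqrt n}\prod_{i\ge2}(1+b\alpha_i)^{-1/2}\ \ge\ \frac{\sqrt{(1+t)/2}}{6e^{3/2}\sqrt n\,\Phi(t)}.\end{aligned}$$

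The equality comes from rescaling the Gaussian variables, and the next step is Jensen's inequality. The last step uses $1+b=\lambda^3t$, $1+b/2\le\lambda^3(1+t)/2$, $(1+t)/2\le t$ and $\lambda^n\le e$.

Suppose now that the line meets $\{V\le h_2\}$. Since $\sqrt V$ is $2^{-1/2}$-Lipschitz, the set $\{\tau:V(x+\tau u)\le h_1\}$ contains an interval of length

$$2\sqrt2\big(\sqrt{h_1}-\sqrt{h_2}\big)\ge\sqrt R\,(\sqrt\lambda-1)\ge\frac{\sqrt R}{3n}.$$

On this set, $|\tau|\le R+2\sqrt{h_1}\le3R$. So $\tau$ falls in it with probability at least

$$\frac1{18n\sqrt R}\ge\frac1{36n\sqrt{(1+t)/2}}.$$

Multiply the two probabilities and use $216e^{3/2}<1000$. □

**Theorem 4.2** *Suppose that (2) holds on $\mathbb R^n$ and that $d(x_0)\le2\rho c/L$ with $\rho\ge1$. Then Algorithm 2 almost surely returns a point $x$ with*

$$c\,d(x)\le\|F(x)\|\le\frac n{n+1}\,\frac{2c^2}L.$$

*Its expected number of evaluations is at most an absolute constant times $n^{3/2}\log(n+1)\,\Phi(\rho)$.*

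*Proof* The condition $d(x)\le R$ holds at the first stage by hypothesis. At each later stage it follows from (2) and the success of the preceding stage. A trial costs at most $K+1=O(\log(n+1))$ evaluations. By Proposition 4.1, the expected total is at most

$$1000(K+1)\,n^{3/2}\sum_{j=0}^{j_0}\Phi(\lambda^j).$$

For $t\ge1$,

$$\sqrt{3/2}\le\big(1+\tfrac1{2n}\big)^{n/2}\le\frac{\Phi(\lambda t)}{\Phi(t)}\le\lambda^{n/2}\le\sqrt e.$$

Since $\lambda^{j_0}<\lambda\rho$, the sum is $O(\Phi(\rho))$. The last stage has $h=2n/(n+1)$. □

## 5 Quadratic convergence with the optimal radius

For the iterates of Algorithm 1, write

$$f_k=\|F(x_k)\|,\qquad d_k=d(x_k),\qquad\eta_k=d_k^2/4,\qquad\Lambda=8\Gamma^{3/2}.$$

**Lemma 5.1** *Suppose that (2) holds at $x_k$ and that $0<d_k<2$. Then the algorithm does not stop at $x_k$, and $\|s_k\|\le\sqrt\Gamma\,d_k$. If (2) also holds at $x_{k+1}$, then*

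$$\eta_{k+1}\le\eta_k-\frac{\eta_k(1-\eta_k)}{1+\mu_k},\qquad f_{k+1}\le\Lambda d_kf_k. \tag{14}$$

*Proof* Let $z$ be a nearest solution to $x_k$. If $JF(x_k)^TF(x_k)=0$, then

$$f_k\le\|F(x_k)+JF(x_k)(z-x_k)\|\le d_k^2/2<d_k,$$

contrary to (2).

Apply (11) with this $z$ and $S=\{0\}$. Since $\mu_k\ge d_k/\Gamma$, we get $\|s_k\|^2\le d_k^2(1+\Gamma d_k/4)\le\Gamma d_k^2$. Combining (11) with (8) and the error bound at $x_{k+1}$ gives

$$(1+\mu_k)d_{k+1}^2\le\tfrac14d_k^4+\mu_kd_k^2.$$

This is the first inequality in (14). In particular, $d_{k+1}\le d_k$.

Next apply (7) with $y$ a nearest solution to $x_{k+1}$. As $\|y-x_k\|\le\|s_k\|+d_{k+1}\le2\sqrt\Gamma d_k$,

$$a^2\le\mu_k\|s_k\|d_{k+1}+2\Gamma d_k^2\,a.$$

If $a\le\frac12\|s_k\|^2$, then (6) gives $f_{k+1}\le\Gamma d_k^2\le\Gamma d_kf_k$. Otherwise $d_{k+1}\le f_{k+1}\le2a$, and division by $a$ yields

$$f_{k+1}\le2a\le4\mu_k\|s_k\|+4\Gamma d_k^2\le\Lambda d_kf_k.\qquad\square$$

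**Theorem 5.2** *There is a constant $C$, depending only on $\Gamma$ in (12), with the following property. Suppose that*

$$d(x_0)\le\rho\,\frac{2c}L\quad\text{with }0<\rho<1,$$

*and that (2) holds on $\Omega=B(x_0,Cd(x_0))$. Then:*

1. *The iterates of Algorithm 1 stay in $\Omega$, their distances to $X^*$ are nonincreasing, and every iteration satisfies*
$$\|F(x_{k+1})\|\le8\Gamma^{3/2}\frac L{c^2}\|F(x_k)\|^2.$$
2. *The algorithm stops at a solution, or $(x_k)$ converges q-quadratically to a solution.*
3. *For $0<\varepsilon\le1/2$, we have $\|F(x_k)\|\le\varepsilon c^2/L$ for some*
$$k\le C\log\frac2{1-\rho}+\log\log\Big(2+\frac{L\|F(x_0)\|}{c^2}\Big)+\log\log\frac1\varepsilon.$$

*Proof* We may assume $d_0>0$. Put $\Delta=\log\frac2{1-\rho}\ge1$. All implied constants depend only on $\Gamma$, and we take $C\ge2+\sqrt\Gamma$.

*Residuals above 2.* Fix a nearest solution $z$ to $x_0$ and put $V_k=\frac12\|x_k-z\|^2$. Then $2-V_0\ge2(1-\rho)$. By (8) and (11),

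$$f_{k+1}^2+2\mu_kV_{k+1}\le V_k^2+2\mu_kV_k. \tag{15}$$

If $V_k<2<f_{k+1}$, this implies

$$2-V_{k+1}\ge(1+1/\mu_k)(2-V_k). \tag{16}$$

The residuals are nonincreasing, so by induction $V_k\le V_0$ whenever $f_k>2$. Such an iterate lies in $B(x_0,2d_0)$ and has $d_k\le d_0$. By Lemma 5.1, its successor exists and lies in $B(x_0,(2+\sqrt\Gamma)d_0)$.

While $f_k>2$, (13) and (15) give $f_{k+1}^2\le4+4\Gamma f_k\le5\Gamma f_k$. Hence $f_k\le5\Gamma f_0^{2^{-k}}$ in this phase, and $\mu_k\le10\Gamma^2$ once $k\ge\log\log(2+f_0)$. From then on, (16) makes $2-V_k$ grow geometrically, although it cannot exceed 2. So there is a first index $k_1$ with $f_{k_1}\le2$, and

$$k_1\le\log\log(2+f_0)+O(\Delta),\qquad\|x_{k_1}-x_0\|\le(2+\sqrt\Gamma)d_0.$$

*The iterates stay in $\Omega$.* Suppose that $x_0,\dots,x_k\in\Omega\setminus X^*$ for some $k\ge k_1$. By Lemma 5.1, $d_0\ge\dots\ge d_k$ and $x_{k+1}$ exists. For $k_1\le j<k$ we have $\mu_j\le2\Gamma$. With $\alpha=1/(2+4\Gamma)$, (14) gives

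$$\begin{aligned}1-\eta_{j+1}&\ge(1+\alpha)(1-\eta_j)&&\text{if }\eta_j>1/2,\\ \eta_{j+1}&\le(1-\alpha)\eta_j&&\text{if }\eta_j\le1/2.\end{aligned} \tag{17}$$

For the same indices, Lemma 2.1 and (13) give

$$\|s_j\|^2\le2\Gamma(f_j-f_{j+1})\le2\Gamma(2-d_{j+1})\le4\Gamma(1-\eta_{j+1}). \tag{18}$$

If some $j\in[k_1,k]$ has $\eta_j>1/2$, then $d_0>\sqrt2$, and all such indices form an interval $[k_1,p]$. By (17) and (18), $\|s_j\|^2\le4\Gamma(1+\alpha)^{-(p-j-1)}$ for $k_1\le j<p$. Also $\|s_p\|\le\sqrt\Gamma d_0$. These steps therefore have total length $O(d_0)$.

For the indices with $\eta_j\le1/2$, we have $\|s_j\|\le\sqrt\Gamma d_j$, and $d_j$ decreases geometrically by (17). Altogether,

$$\sum_{j=k_1}^k\|s_j\|\le C_1d_0,$$

where $C_1$ depends only on $\Gamma$. Taking $C\ge2+\sqrt\Gamma+C_1$ gives $x_{k+1}\in\Omega$. By induction all iterates lie in $\Omega$. Lemma 5.1 now gives item 1, and shows that the algorithm can stop only at a solution.

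*Iteration count.* Unless a solution is reached earlier, (17) provides an index $k_2\le k_1+O(\Delta)$ with $k_2\ge k_1$ and $d_{k_2}\le1/(4\Lambda^2)$. By (14), $\Lambda f_{k_2+1}\le1/2$. Since $\Lambda f_{j+1}\le(\Lambda f_j)^2$, it follows that $f_{k_2+1+i}\le2^{-2^i}$. This proves item 3, provided $C$ is also chosen larger than the constants in this count.

*Convergence of the iterates.* If the sequence is infinite, its steps are summable and $d_k\to0$, so $x_k\to\hat x\in X^*$. Let $M$ bound $\|JF\|$ on $B(x_0,(C+1)d_0)$. Then $f_k\le Md_k$, and (14) gives $d_{k+1}\le\Lambda Md_k^2$. In particular $d_{k+1}\le d_k/2$ for all large $k$, and then

$$\|x_{k+1}-\hat x\|\le\sqrt\Gamma\sum_{j>k}d_j\le2\sqrt\Gamma\,d_{k+1}\le2\sqrt\Gamma\Lambda M\|x_k-\hat x\|^2.\qquad\square$$

The theorem fails for $\rho=1$. The function $F(x)=2-x^2/2$ satisfies (1) and (2) on $\mathbb R$ with $L=c=1$, and $x_0=0$ is stationary with $d(x_0)=2$.

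For the line search algorithm of [9] itself, the radius becomes independent of $\|JF\|$ for every $\delta>0$.

**Corollary 5.3** *Let (2) hold on $B(x^*,r_0)$, where $x^*\in X^*$, and run Algorithm 1 of [9] with $\delta>0$. Put $r_\delta=2c/L$ if $\delta\ge L$, and $r_\delta=c\delta/(2L^2)$ otherwise. If some iterate satisfies*

$$\|x_{k_0}-x^*\|<\min\{r_\delta,\ r_0/(C+1)\},$$

*then that algorithm stops at a solution or converges q-quadratically to one.*

*Proof* By [9, Proposition 3.2], $\delta\le L_{k_0}\le\max\{L_0,2\}$. So the same $\Gamma$ serves for a run started at $x_{k_0}$, and it suffices to check that all subsequent steps are acceptable. For $\delta\ge1$ this is Lemma 2.1.

For $\delta<1$, use [9, Lemma 5.5]: at $x\in B(x^*,r_0)\setminus X^*$, the step with $\mu=\gamma\|F(x)\|$ satisfies (8) if $d(x)\le\gamma/2$. Here $\gamma\ge\delta$. As long as the steps are acceptable, item 1 of Theorem 5.2 keeps the iterates in $B(x^*,r_0)$ with $d(x_k)<\delta/2$. Induction completes the proof. □

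Let $\mathcal P(\rho)$ be the class of problems for which (1) and (2) hold on $\mathbb R^n$ and $d(x_0)\le2\rho c/L$.

**Corollary 5.4** *Let $L$, $c$ and $\rho>0$ be known, and let $0<\varepsilon\le1/2$. On $\mathcal P(\rho)$, the residual $\varepsilon c^2/L$ can be reached with*

- *$O\big(\log\frac2{1-\rho}\big)+\log\log\frac1\varepsilon$ evaluations, deterministically, if $\rho<1$;*
- *$O\big(n^{3/2}\log(n+1)\Phi(\rho)\big)+\log\log\frac1\varepsilon$ evaluations in expectation if $\rho\ge1$.*

*The implied constants are absolute. Almost surely, the method stops at a solution or converges q-quadratically to one.*

*Proof* If $\rho<1$, apply Proposition 2.3 with $z$ a nearest solution to $x_0$, $S=\{0\}$, $h=2\rho$ and $\vartheta=1-\rho$. This yields a point with $d(x)\le\|F(x)\|\le2\rho$. If $\rho\ge1$, apply Theorem 4.2. In both cases, continue with Algorithm 1 and $L_0=\delta=1$. No step is rejected, and Theorem 5.2 applies with $\Gamma=4$. □

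## 6 Lower bounds

We now consider arbitrary methods that know $n,m,L,c,\rho,x_0$ and choose evaluation points adaptively. A method *reaches* a residual when it evaluates $F$ at a point where $\|F\|$ is at most that value. We take $x_0=0$. Our examples have $m=1$, and appending zero components extends them to any $m$.

Hiding the solutions from the method, and answering its queries adversarially, are classical techniques [15]. The additional requirement here is to keep (1) and (2) with their exact constants. We achieve this with the double envelope of Lasry and Lions [10].

**Lemma 6.1** *Let $T\ge4$ and $0\le\nu\le1/2$. Let $W\subset\mathbb R^n$ be a nonempty set whose distinct points are at least 8 apart. Suppose that $D=\operatorname{dist}(\cdot,W)$ satisfies $D(x)\le T+\frac\nu2\|x\|^2$ for all $x$, and put*

$$G(x)=T-2+\frac{\nu}{2(1-\nu)}\|x\|^2.$$

*There is $F:\mathbb R^n\to\mathbb R$ satisfying (1) and (2) everywhere, with $d(0)\le T-2$, such that $F=G$ near every $x$ for which*

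$$D(v)^2>4T+2\nu\|v\|^2,\qquad\text{where }v=x/(1-\nu). \tag{19}$$

*Proof* Define

$$H(v)=\min\big\{T-2+\tfrac\nu2\|v\|^2,\ \tfrac14D(v)^2-2\big\},\qquad F(x)=\sup_v\big\{H(v)-\tfrac12\|x-v\|^2\big\}.$$

The function $\frac12\|\cdot\|^2-H$ is finite and is a supremum of quadratics with Hessians $(1-\nu)I$ or $\frac12I$. It is thus strongly convex with modulus $1/2$. Its conjugate $\Psi=F+\frac12\|\cdot\|^2$ is convex with 2-Lipschitz gradient. By cocoercivity of $\nabla\Psi$, the map $\nabla F=\nabla\Psi-I$ is nonexpansive. This proves (1).

If $H$ is replaced by the first entry of the minimum, the supremum equals $G(x)$ and is attained at $v=x/(1-\nu)$. Under (19), $H(v)$ equals that entry. Hence $F=G$ on the open set defined by (19).

To check (2), let $w\in W$ be nearest to $x$ and put $t=\|x-w\|$. We have $H(v)\le\frac14\|v-w\|^2-2$, with equality when $\|v-w\|\le4$.

- If $t\le2$, the supremum obtained from this upper bound is attained at $v=2x-w$, where equality holds. So $F(x)=t^2/2-2$ and $|F(x)|\ge2-t$.
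- If $2\le t\le4$, the choice $v=w+4(x-w)/t$ gives $F(x)\ge2-\frac12(4-t)^2\ge t-2$.
- If $t\ge4$, the hypothesis on $D$ gives $F(x)\ge H(x)\ge\min\{t-2,\,t^2/4-2\}=t-2$.

By the first case, $F$ vanishes on the sphere of radius 2 about each point of $W$. Hence $d(x)\le|t-2|\le|F(x)|$. Finally, $D(0)\le T$ and $T\ge4$ give $d(0)\le T-2$. □

We also need a sparse covering with separated centers. The argument adapts the random coverings of Rogers [17].

**Lemma 6.2** *Let $n\ge2$, $T>0$ and $(T/8)^n\ge168\,n\ln n$. There is a random set $W\subset\mathbb R^n$ whose distinct points are at least 8 apart, with $D\le T$ everywhere, such that*

$$\mathbb P\big(D(x)\le t\big)\le28\,n\ln n\,(t/T)^n\qquad\text{for all }x\in\mathbb R^n\text{ and }0<t\le T.$$

*Proof* Note that $T>8$. Work on the torus $\mathbb R^n/2T\mathbb Z^n$ with its uniform probability measure. Let $T'=(1-1/n)T$, so that $(T/T')^n\le4$, and let $\omega$ be the measure of a ball of radius $T'$. Choose an integer $N$ with $\theta=N\omega\in[6n\ln n,\,7n\ln n]$. A ball of radius 8 has measure $\beta\omega$, where $\beta=(8/T')^n\le1/(6\theta)$.

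Draw independent uniform points $w_1,\dots,w_N$. Retain $w_i$ if its distance from every earlier point is at least 8.

Fix a ball $B$ of radius $T'$, and let $Y_i$ be the measure of $B\cap B(w_i,8)$ divided by $\beta\omega$. The $Y_i$ are independent, lie in $[0,1]$ and have mean $\omega$. Hence

$$\mathbb P\Big(\sum_iY_i>3\theta\Big)\le e^{-3\theta}\big(1+(e-1)\omega\big)^N\le e^{-\theta}.$$

If $\sum_{j<i}Y_j\le3\theta$, the earlier balls of radius 8 cover at most half of $B$. Given such a past, $w_i$ lies in $B$ and is retained with probability at least $\omega/2$. So $B$ contains no retained point with probability at most

$$e^{-\theta}+(1-\omega/2)^N\le2n^{-3n}.$$

The grid of spacing $2T/n^2$ has $n^{2n}$ points, and every point of the torus is within $T/n$ of one of them. Since $2n^{-n}<1$, some outcome has a retained point within $T'$ of each grid point. Fix that outcome, translate its retained points by a common uniform random vector, and lift them periodically to $\mathbb R^n$. The resulting set is separated and has $D\le T$. A union bound gives $\mathbb P(D(x)\le t)\le\theta(t/T')^n\le4\theta(t/T)^n$. □

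**Theorem 6.3** *Let $n\ge2$ and $\rho>1$. Suppose that, on every problem in $\mathcal P(\rho)$, a randomized method reaches the residual $2c^2/L$ within $N$ evaluations with probability at least $1/2$. Then*

$$N\ge\frac12\Big(\frac{(1+\rho)^2}{1+3\rho}\Big)^{(n-1)/2}. \tag{20}$$

*If $((1+\rho)/4)^n\ge168\,n\ln n$, which holds for $\rho>3$ and all large $n$, then also*

$$N\ge\frac1{56\,n\ln n}\Big(\frac{1+\rho}2\Big)^{n/2}. \tag{21}$$

*Proof* Put $T=2(1+\rho)>4$. We apply Lemma 6.1 with a fixed $\nu$ and a random $W$, which gives a random problem in $\mathcal P(\rho)$. Suppose that, for each fixed $x$, (19) fails with probability at most $p$.

Fix the random choices of the method, and consider the first $N$ points it evaluates when the answers come from $G$. These points do not depend on $W$. If all of them satisfy (19), the run on $F$ is identical, and it fails because $G\ge2\rho>2$. Averaging gives $Np\ge1/2$.

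For (20), take $\nu=1/T$ and $W=\{Tu,-Tu\}$, with $u$ uniform on the unit sphere. Then $D(x)\le(T^2+\|x\|^2)^{1/2}\le T+\frac\nu2\|x\|^2$, as required. Moreover,

$$D(v)^2-4T-2\nu\|v\|^2=(1-2/T)\|v\|^2-2T|\langle v,u\rangle|+T(T-4).$$

By the arithmetic–geometric mean inequality, this can be nonpositive only if $v\ne0$ and $|\langle v,u\rangle|\ge t\|v\|$, where $t=\sqrt{(T-2)(T-4)}/T$. Put $b=t^2/(1-t^2)$. For a standard Gaussian vector $\xi$, the bound $\mathbb P(|\xi_1|\ge w)\le e^{-w^2/2}$ shows that this event has probability

$$\mathbb P\Big(\xi_1^2\ge b\sum_{i\ge2}\xi_i^2\Big)\le(1+b)^{-(n-1)/2}=\Big(\frac{1+3\rho}{(1+\rho)^2}\Big)^{(n-1)/2}.$$

For (21), take $\nu=0$ and $W$ from Lemma 6.2. Now (19) fails only if $D(x)\le2\sqrt T$, so we may take $p=28\,n\ln n\,(4/T)^{n/2}$. □

The base in (20) exceeds 1 for every $\rho>1$. By Markov's inequality, both bounds also apply to the worst-case expected number of evaluations, with the loss of a factor 2. Since $\Phi(\rho)\le2^{q/2}((1+\rho)/2)^{n/2}$, Theorem 4.2 is optimal up to a factor $O(2^{q/2}n^{5/2}\log^2n)$ wherever (21) applies.

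Finally, the count in Corollary 5.4 for $\rho<1$ has the optimal order among deterministic methods. Lower bounds of order $\log\log(1/\varepsilon)$ are known for regular equations (see the discussion in [19]). We include a proof for the present class.

**Theorem 6.4** *Let $1/2\le\rho<1$ and $0<\varepsilon\le1/2$. To reach the residual $\varepsilon c^2/L$ on $\mathcal P(\rho)$, a deterministic method needs, in the worst case,*

1. *at least $\log\log(1/\varepsilon)-3$ evaluations;*
2. *more than $N$ evaluations, for every integer $N$ with $2\le N\le n/2$ and $169^N\le1/(8(1-\rho))$.*

*Proof* For item 1, we use functions of the first coordinate only. After $k$ evaluations, we maintain a function $\varphi$ consistent with the answers, whose derivative is 1-Lipschitz and at least 1. It equals $2(t-z_k)$ on an interval $I_k=[z_k-\ell_k,z_k+\ell_k]$ that contains no queried coordinate. Initially $\varphi(t)=2t$ and $I_0=[-1,1]$.

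Take a $\mathcal C^1$ piecewise quadratic bump that vanishes outside $I_k$ and equals $\ell_k^2/16$ on its middle half, with first and second derivatives bounded by 1 in absolute value. Before answering the next query, add this bump to $\varphi$ or subtract it. Choose the sign so that the new zero $z_{k+1}=z_k\pm\ell_k^2/32$ is at distance at least $\ell_k^2/32$ from the query. The invariant then persists with $\ell_{k+1}=\ell_k^2/64$ and $I_{k+1}\subset I_k$.

Each of these functions belongs to $\mathcal P(\rho)$. After $k$ evaluations, all observed residuals exceed $\ell_k=64^{1-2^k}$. Success therefore requires $6\cdot2^k>\log(1/\varepsilon)$, which gives item 1.

For item 2, let $A$ be the symmetric tridiagonal $N\times N$ matrix with diagonal $(\frac12,\dots,\frac12,-\beta)$ and off-diagonal entries $\frac18$. Its off-diagonal part has norm at most $1/4$. By continuity, some $\beta\in[3/4,1]$ makes the least eigenvalue equal to $-1$, and the other eigenvalues then lie in $[1/4,3/4]$.

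A unit eigenvector $u$ for $-1$ satisfies $u_{i+1}=-12u_i-u_{i-1}$ for $1\le i<N$, with $u_0=0$. Hence $|u_i|\le13^{i-1}|u_1|$, and so $|u_1|\ge13^{-N}$. Put $\tau=13^{-N}/2$, $p=\tau A^{-1}e_1$ and

$$\varphi(y)=2+\tfrac12\langle y+p,A(y+p)\rangle=\varphi(0)+\tau y_1+\tfrac12\langle y,Ay\rangle.$$

Its gradient is 1-Lipschitz. Write $y+p=tu+w$ with $w\perp u$, and let $\sigma=(4+\langle w,Aw\rangle)^{1/2}\ge2$. Then $\varphi(y)=(\sigma^2-t^2)/2$. Moving along $u$ shows that

$$\operatorname{dist}(y,\varphi^{-1}(0))\le\big|\sigma-|t|\big|\le|\varphi(y)|.$$

At $y=0$ we have $2\tau^2\le|t|\le\tau$ and $\langle w,Aw\rangle\le4\tau^2$. The distance there is thus at most $2-\tau^2\le2\rho$. So $F(x)=\varphi(U^Tx)$ belongs to $\mathcal P(\rho)$ for every $n\times N$ matrix $U$ with orthonormal columns.

Choose the $i$th column of $U$ once the $i$th query is known, orthogonal to the first $i$ queries and to the earlier columns. This is possible because $n\ge2N$. At the $i$th query, $U^Tx$ is supported on the first $i-1$ coordinates and $\nabla\varphi(U^Tx)$ on the first $i$. The answer therefore depends only on columns already chosen.

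Each of the first $N$ queries has $y_N=0$, where $y=U^Tx$. For such $y$ we have $\langle y,Ay\rangle\ge\|y\|^2/4$, and hence $\varphi(y)\ge2-\tau^2/2-2\tau^2>1$. □

## 7 Final remarks

Under a Lipschitz Jacobian and an error bound on a sufficiently large ball, the LM method converges q-quadratically from every point at distance less than $2c/L$ from the solution set. Even under a global error bound, no method extends this radius by a fixed factor at a worst-case cost polynomial in the dimension.

Three questions remain open here. First, our bounds do not identify the exact exponential base when $1<\rho\le3$, or when the rank $q$ is proportional to $n$. Second, Algorithm 2 uses $L$, $c$ and $\rho$, whereas Algorithm 1 uses none of them. Third, for the line search algorithm of [9] with $\delta<L$, Corollary 5.3 removes the dependence on $\|JF\|$ but gives a radius smaller than $2c/L$, which we do not claim to be optimal.
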